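\documentclass[10pt]{amsart}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,a4wide,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Learning $L_p$-Nested Symmetric Distributions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $L_p$-nested symmetric model consists of a demixing matrix, a tree, one exponent for each inner node, and a radial distribution. The family contains elliptical distributions, parametric models of Independent Component Analysis (ICA) and Independent Subspace Analysis (ISA), and the priors behind mixed norm regularizers. Sinz and Bethge, who introduced it, left open whether the tree can be estimated efficiently, and fitted the matrix and the exponents by non-convex optimization. We show that the matrix, the tree and the exponents can be learned together in polynomial time. For every radial distribution and every fixed positive lower bound on the exponents, our algorithm uses $\mathrm{poly}(n/\eps)$ samples and operations. It returns an $L_p$-nested model whose contours agree with the true ones up to a factor $e^{\pm\eps}$ in every direction. The tree may have any depth, the exponents need not be separated from each other or from two, the matrix may be arbitrarily ill-conditioned, and no moment of the data has to exist. If the exponents are bounded and separated, the tree is recovered exactly. We also determine all ambiguities of the parametrization. As consequences, the model needed for Nested Radial Factorization can be found blindly, and all linear images of Hanner polytopes can be learned in polynomial time from uniform samples.
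\end{abstract}

\maketitle

\section{Introduction}

The responses of linear filters to natural signals are rarely independent. Their magnitudes tend to vary together in groups, and the groups are in turn dependent on each other. \citet{sinz} proposed a density model for such hierarchies. It belongs to the $\nu$-spherical distributions of \citet{fernandez}, and its contours are the level sets of $f(Wx)$, where $W$ is a matrix and $f$ is a tree of $L_p$-norms with a separate exponent at each node. These {\em $L_p$-nested symmetric distributions} can be normalized and sampled exactly. They can also be mapped to independent components by a non-linear transformation called Nested Radial Factorization (NRF).

All of this presupposes that the model is known. Sinz and Bethge fix the tree in advance and fit $W$ and the exponents by gradient ascent, without a guarantee of reaching the optimum. In their Section 5.1 they ask whether the tree can be estimated from data as well, and report that they found no efficient algorithm. The question is a basic one, because the filters and their hierarchy are precisely what one hopes to discover with such a model.

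Known guarantees cover parts of the problem. For independent sources, the matrix is identifiable \citep{comon} and can be found in polynomial time \citep{fjk}, even under heavy tails \citep{agnr}. \citet{agr} reduce the learning of a linearly transformed $L_p$-ball with known $p$ to ICA, which corresponds to a tree with one inner node. \citet{vx11} separate independent subspaces under moment conditions. In an $L_p$-nested model, however, there need not be any independent subspaces. For dependent sources, \citet{mz} and \citet{rsz} prove generic identifiability from zero patterns of moment or cumulant tensors. Their fourth-order criteria, for reflection invariant and for pairwise mean independent sources respectively, fail as soon as two coordinates are exchangeable. Every $L_p$-nested model has two such coordinates. Finally, methods for latent trees \citep{choi} and nested copulas \citep{segers} recover a hierarchy from low-dimensional statistics, but they require the coordinates to be observed without mixing.

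Here, we give a polynomial time algorithm for the whole family. It estimates the function $f(Wx)$, up to its scale, with a small relative error at every $x$. We do not assume that the model is far from degenerate ones, so parts of the tree may be exactly or nearly spherical. The result includes the uniform distributions on the polytopes of \citet{hanner}, which can have exponentially many vertices and facets at the same time. This bears on the question of \citet{fjk} which convex bodies other than parallelepipeds can be learned efficiently. General convex bodies require super-polynomially many samples \citep{gr}.

Three obstacles have to be overcome. First, the data may have no moments. We obtain the moments of the directional part nonetheless, by continuing an observable Mellin transform from imaginary to real arguments. This combines the cross-relation idea from blind channel identification \citep{xu} with stable polynomial extrapolation \citep[see][]{demanet}. Second, the tree can have depth $n-1$, so we cannot afford to multiply the error at each level. We split the space with matrices that almost commute with the slices of a tensor, as \citet{maehara} do for block diagonalization. From the recursive ICA algorithm of \citet{vx15} we take the cut at the largest eigenvalue gap and the idea that errors should enter the recursion quadratically. The main new ingredient is a test which guarantees, without any separation, that each cut follows the true coordinates. Third, fourth moments do not identify the model. We show that the remaining freedom in the axes consists of rotations of pairs by $45^\circ$, and remove it with marginals of dimension at most four.

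Section \ref{sec:model} states the learning theorem and Section \ref{sec:moments} computes the fourth moments. Sections \ref{sec:radial} to \ref{sec:tree} describe the four stages of the algorithm. Section \ref{sec:ident} settles identifiability, and Section \ref{sec:nrf} applies the result to NRF. The longer proofs are collected in the appendices.

\section{$L_p$-Nested Models and the Learning Problem}
\label{sec:model}

Consider a rooted tree with leaves $1,\dots,n$ in which every inner node has at least two children. We identify a node $I$ with the set of leaves below it. Each inner node has an exponent $p_I\in[p_0,\infty]$, where $p_0\in(0,1]$ is fixed. The value of the leaf $i$ at $y\in\R^n$ is $|y_i|$, and the value of an inner node $I$ is the $L_{p_I}$-norm of the values of its children. The value of the root is the {\em $L_p$-nested function} $f(y)$. We call $f(a_1y_1,\dots,a_ny_n)$ with $a_i>0$ a {\em weighted} nested function. Table \ref{tab} lists further notation.

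\begin{table}[ht]
\begin{tabular}{ll}
\hline
$I^+$ & Parent of the node $I$\\
$i\wedge j$ & Smallest node containing $i$ and $j$, so that $i\wedge i$ is the leaf $i$\\
cherry & Inner node with exactly two leaves below it\\
$t_I$ & $1/p_I\in[0,t_0]$ with $t_0=1/p_0$; for leaves we set $t_i=1/2$\\
$\Q$ & The map $(y,z)\mapsto(y+z,y-z)/\sqrt2$\\
$|x|$, $\|T\|$ & Euclidean norm of a vector, Frobenius norm of a matrix or tensor\\
\hline
\end{tabular}
\caption{\label{tab}Notation.}
\end{table}

A {\em gauge} is a continuous function $G$ on $\R^n$ that is positively homogeneous of degree one and positive away from the origin. We compare gauges by
\[
d(G,G')=\sup_{x\ne0}\big|\log G(x)-\log G'(x)\big|.
\]
Let $U_G=V/G(V)$, where $V$ is uniform on $\{G\le1\}$. The direction of $U_G$ has a density proportional to $G^{-n}$ on the Euclidean sphere. We observe independent copies of
\begin{equation}\label{eq:model}
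X=R\cdot W^{-1}U_f ,
\end{equation}
where $W$ is invertible and $R>0$ is independent of $U_f$. This is the model of \citet{sinz}, except that $R$ need not have a density and infinite exponents are allowed. The only information about $R$ that we use is a number $\Lambda\ge1$ such that
\begin{equation}\label{eq:spread}
\P(|\log R-r|\le\Lambda)\ge3/4\quad\text{for some unknown }r\in\R .
\end{equation}
Every radial distribution has such a $\Lambda$.

\begin{theorem}[Learning $L_p$-nested Models]\label{thm:main}
There is a constant $C=C(p_0)$ and a randomized algorithm with the following property. Given $\Lambda$, $\eps\in(0,\frac12)$ and samples from \eqref{eq:model}, it uses at most $(n/\eps)^{C\log(2\Lambda)}$ samples and operations. It returns an $L_p$-nested function $\hat f$ and a matrix $\hat W$ such that, with probability at least $1-\eps$,
\[
d(\hat f\circ\hat W,\ \lambda f\circ W)\le\eps\quad\text{for some }\lambda>0 .
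\]
\end{theorem}

The factor $\lambda$ is unavoidable since it can be absorbed into $R$. We count operations on real numbers. Eigendecompositions, linear programs and special functions are only needed to polynomially many digits.

\begin{example}
For the uniform distribution on $\{f\circ W\le1\}$ the radius has density $nr^{n-1}$ on $[0,1]$, and $\Lambda=1$ works for all $n$. Taking $p_I\in\{1,\infty\}$ gives exactly the linear images of Hanner polytopes. They are therefore learnable in time $(n/\eps)^{C}$ with an absolute constant $C$.
\end{example}

We use the following conventions. Put $N=100n/\eps$. The letters $C$ and $c$ denote positive constants that depend only on $p_0$ and may change from line to line. We write $x\lesssim y$ for $x\le N^Cy$, and $\omega(x)$ for any quantity of absolute value at most $N^Cx^c$. Arguments of $\omega$ may be assumed to be at most $N^{-a}$ for a sufficiently large constant $a$. A bounded number of compositions of $\omega$ is again of the form $\omega$.

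\section{Fourth Moments}
\label{sec:moments}

Let $s_i^2=\E (U_f)_i^2$. The {\em standardized} version of $f$ is $F(z)=f(s_1z_1,\dots,s_nz_n)$. By sign symmetry, $U_F$ has identity covariance. Sibling leaves have the same $s_i$. We first record that these objects depend stably on each other, regardless of the depth of the tree.

\begin{lemma}[Regularity]\label{lem:reg}
\leavevmode
\begin{enumerate}
\item[(a)] For unit vectors $a$ we have $\P(|\langle a,U_f\rangle|\le x)=\omega(x)$. Moreover, $N^{-C}\le s_i\le1$.
\item[(b)] We have $|z|\lesssim F(z)\lesssim|z|$, and $\log F(z+w)-\log F(z)=\omega(|w|/|z|)$ for $|w|\le|z|/2$.
\item[(c)] Changing each $t_I$ by at most $x$ changes $f$ and $F$ by $\omega(x)$ in the distance $d$, and each $\log s_i$ by $\omega(x)$.
\item[(d)] Let $O$ be orthogonal and $d(F\circ O,G)\le x$. Then the second and fourth moments of $U_{F\circ O}$ and $U_G$ differ by $\omega(x)$. If $G$ is a weighted version of a nested function $f'$, then the standardized version of $f'$ satisfies $d(F\circ O,F')=\omega(x)$.
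\end{enumerate}
\end{lemma}

For a symmetric matrix $M$, let $T[M]$ be the symmetric tensor of order four with
\[
T[M](x,x,x,x)=3\sum_{i,j}M_{ij}x_i^2x_j^2 .
\]
Thus $T[M]_{iiii}=3M_{ii}$ and $T[M]_{iijj}=M_{ij}$ for $i\ne j$. We call $M$ {\em nested} if $M_{ij}=\mu_{i\wedge j}$ for real numbers $\mu_I$ attached to the nodes of a tree. Define
\[
H_m(t)=\log\frac{\Gamma(mt)\,\Gamma((m+4)t)}{\Gamma((m+2)t)^2},
\]
extended continuously to $t=0$.

\begin{proposition}[Fourth Moments]\label{pro:mom}
We have $\E U_F^{\otimes4}=T[M]$, where $M$ is nested on the tree of $f$, $|\log\mu_I|\le C$, and
\begin{equation}\label{eq:edge}
\log\mu_I-\log\mu_{I^+}=H_{|I|}(t_{I^+})-H_{|I|}(t_I)
\end{equation}
for every edge, including those that end in a leaf. The function $H_m$ is increasing, $H_m'(t)$ is non-increasing in $m$, and $|t-t'|^2\lesssim|H_m(t)-H_m(t')|$ for $m\le n$ and $t,t'\in[0,t_0]$.
\end{proposition}

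Both statements are proved in Appendix \ref{app:mom}. By \eqref{eq:edge}, an edge is invisible in $M$ exactly if its two exponents coincide. If the edge joins two inner nodes, it can then be contracted without changing $f$. The increments of $\mu$ can have either sign, so the tree cannot be found by merging the most strongly dependent coordinates first. The following approximate contraction will be used repeatedly.

\begin{lemma}[Contraction]\label{lem:contr}
Consider any set of edges with $|\mu_I-\mu_{I^+}|\le x$. There is a standardized $F'$ on the same tree with $d(F,F')=\omega(x)$ and $t'_I=t'_{I^+}$ on all these edges.
\end{lemma}
\begin{proof}
Proposition \ref{pro:mom} gives $t_I-t_{I^+}=\omega(x)$ on each of them. Assign to every connected component of the edge set one of its old values of $t$, choosing $1/2$ if it contains a leaf. Paths have at most $2n$ edges, so Lemma \ref{lem:reg}(c) applies.
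\end{proof}

\section{Removing the Radial Distribution}
\label{sec:radial}

If $R$ has sufficiently many moments, whitening the data and averaging fourth powers estimates a multiple of a rotated copy of $T[M]$. In general, $|X|^4$ cannot be averaged, but $|X|^{\mathrm is}$ can be for every real $s$. The radial variable contributes the same factor $\E R^{\mathrm is}$ whichever function of the direction we multiply $|X|^{\mathrm is}$ with. We eliminate this factor and extrapolate from imaginary exponents to the exponents two and four.

\begin{proposition}[Moments of the Directional Part]\label{pro:radial}
Let $0<\eta<1$. With $(N/\eta)^{C\log(2\Lambda)}$ samples and operations one can compute a matrix $W_0$ and a symmetric tensor $\hat T$ such that, with probability at least $1-2/N$,
\[
W_0W^{-1}\diag(s)=\lambda\, O(\mathrm{Id}+E),\qquad \|E\|\le\eta,\qquad \|\hat T-\rho\,\E(OU_F)^{\otimes4}\|\le\eta
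\]
for some orthogonal $O$, some $\lambda>0$ and some $\rho\in[N^{-C},1]$.
\end{proposition}

Appendix \ref{app:radial} contains the proof. From now on we multiply all fourth moments, and hence all $\mu_I$, by the unknown factor $\rho$. This affects neither \eqref{eq:edge} nor Lemma \ref{lem:contr}. The next stage does not refer to a coordinate system, so we may assume $O=\mathrm{Id}$ in the analysis.

\section{Recovering the Axes up to Pairs}
\label{sec:split}

We begin with an example of what $T[M]$ cannot tell us.

\begin{example}\label{ex:cherry}
Let $I=\{1,2\}$ be a cherry and $(u,v)=\Q(z_1,z_2)$. Then
\begin{equation}\label{eq:rot}
z_1^2+z_2^2=u^2+v^2,\qquad z_1^4+z_2^4=\tfrac32(u^2+v^2)^2-(u^4+v^4).
\end{equation}
Hence the moment tensor is again nested in the rotated coordinates. Only the values at $I$ and at its leaves change, and the new value at $I$ is $(3\mu_1-\mu_I)/2$. This number can equal $\mu_{I^+}$. By \eqref{eq:edge}, that happens on a whole curve of pairs $(t_I,t_{I^+})$ through $(\frac12,\frac12)$. The two diagonals then look like separate children of $I^+$. If $I^+$ has two identical cherries of this kind, the tensor is invariant under all permutations of the four diagonals and does not reveal which of them belong together.
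\end{example}

Apart from rotations of spherical groups of leaves, exchanging axes for diagonals is the only error that we need to allow.

\begin{definition}[Admissible Basis]
Partition $\{1,\dots,n\}$ into {\em round sets} and {\em pairs} such that
\begin{itemize}
\item $|M_{ik}-M_{jk}|\le\sigma$ for all $k$, if $i,j$ lie in the same round set,
\item $|M_{ik}-M_{jk}|\le\sigma$ for all $k\ne i,j$, if $\{i,j\}$ is a pair.
\end{itemize}
Round sets may be singletons. Take any orthonormal basis of $\R^S$ for each round set $S$, and the vectors $(e_i\pm e_j)/\sqrt2$ for each pair. Every basis obtained in this way, in any order and with any signs, is called {\em $\sigma$-admissible}.
\end{definition}

Let $\mathbf 1$ be the all-ones matrix. The tensor $T[\mathbf 1]$ is the fourth moment of the standard Gaussian and looks the same in all orthonormal bases. If $\kappa$ is the value of $\mu$ at the root, then $K=T[M]-\kappa T[\mathbf 1]$ is a direct sum over the children of the root. The projections onto the children therefore commute with all slices $K_{ab}=K(\cdot,\cdot,e_a,e_b)$. This motivates the following objects, defined for any symmetric tensor $K$ on a Euclidean space. For symmetric matrices $Z$, put $K(Z)=\sum_{a,b}Z_{ab}K_{ab}$, and define a self-adjoint operator $\mathcal L_K$ by
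\[
\langle Z,\mathcal L_KZ\rangle=\sum_{a,b}\|ZK_{ab}-K_{ab}Z\|^2 .
\]
Given a threshold $\tau>0$ and an orthonormal basis $(Z_\alpha)$ of the symmetric matrices, let
\[
\Pi_K=(\mathrm{Id}+\mathcal L_K/\tau^2)^{-1},\qquad D_K=\sum_\alpha Z_\alpha\,\Pi_K(Z_\alpha).
\]
None of this depends on the chosen bases. Taking an eigenbasis of $\mathcal L_K$ shows that $D_K$ is symmetric.

An almost commuting matrix $Z$ need not be close to diagonal in the true coordinates. The matrix $D_K$ is always diagonal in them, and it has a large eigenvalue whenever $Z$ cannot be trusted. In that case either $D_K$ itself provides a cut, or the remaining problem is one of ordinary ICA. The latter is solved by diagonalizing a random contraction, as in the method of Jennrich \citep[see][]{leurgans}. Algorithm \ref{alg} lists the steps.

\begin{algorithm}
\textbf{Input:} Subspace $V$, tensor $\hat T$, threshold $\tau$.\qquad \textbf{Output:} Orthonormal basis of $V$.
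\begin{enumerate}
\item If $\dim V=1$, return a unit vector. Otherwise restrict $\hat T$ to $V$.
\item Minimize $\langle Z,\mathcal L_{\hat K}Z\rangle$, where $\hat K=\hat T-\kappa T[\mathbf 1]$, over traceless symmetric $Z$ with $\|Z\|=1$ and over those $\kappa$ for which $2\kappa$ is an eigenvalue of $Z\mapsto\hat T(Z)$. Keep the minimizing $Z$ and $\hat K$.
\item Compute $\hat D=D_{\hat K}$.
\item If $\lambda_{\min}(\hat D)\ge0.7$, draw a standard Gaussian element $\Xi$ of the space of symmetric matrices on $V$ and return an orthonormal eigenbasis of $\hat K(\Xi)$.
\item Otherwise take $\hat D$ if $\lambda_{\max}(\hat D)\ge0.9$, and $Z$ if not. Cut the spectrum of this matrix at its largest gap. Call SPLIT on the two spectral subspaces and return the union of the results.
\end{enumerate}
\caption{\label{alg}Recursion SPLIT$(V)$}
\end{algorithm}

\begin{proposition}[Decomposition of Nested Tensors]\label{pro:split}
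Let $M$ be any nested matrix with $|\mu_I|\lesssim1$, and let $0<\sigma<1$. Put $\tau=\sigma^2N^{-C_1}$ and $\eta=\tau^4N^{-C_2}$ with sufficiently large constants $C_1,C_2$. If $\|\hat T-T[M]\|\le\eta$, then with probability at least $1-1/N$ the output of SPLIT$(\R^n)$ is within $\sigma$ of a $\sigma$-admissible basis.
\end{proposition}

We prove this in Appendix \ref{app:split}. Bases are identified with the orthogonal matrices that have them as columns.

\section{Telling Axes from Diagonals}
\label{sec:twist}

We first translate admissibility into a statement about the contours. A {\em twisted} function is a standardized nested function composed with $\Q$ on each member of a set $\mathcal P$ of its cherries. It is invariant under sign changes of the coordinates. By \eqref{eq:rot}, its moment matrix is nested on the same tree, with unchanged values except at the cherries in $\mathcal P$ and their leaves.

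\begin{lemma}\label{lem:twist}
If $B$ is $\sigma$-admissible, then $d(F\circ B,G)=\omega(\sigma)$ for a twisted function $G$.
\end{lemma}
\begin{proof}
Let $i\ne j$ lie in the same pair or round set, and let $i\in J\subsetneq i\wedge j$ be an inner node. There is a $k\ne i,j$ with $i\wedge k=J$, and then $j\wedge k=i\wedge j$. Hence $|\mu_J-\mu_{i\wedge j}|\le\sigma$. In a round set the same holds for the leaf $J=i$, by taking $k=i$.

Apply Lemma \ref{lem:contr} to all edges with $|\mu_I-\mu_{I^+}|\le2\sigma$, and merge adjacent inner nodes with equal exponents. In the resulting $F'$, each pair consists of siblings. Each round set with at least two elements consists of siblings under the exponent two, so $F'$ is invariant under its orthogonal maps. A pair that is not yet a cherry becomes one after inserting a node with the exponent of its parent. Thus $G=F'\circ B$ is twisted.
\end{proof}

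To find $\mathcal P$, we look at sections rather than moments. The restriction of $G$ to a coordinate plane outside $\mathcal P$ is a weighted $L_p$-norm. On a plane in $\mathcal P$ it is an $L_p$-norm rotated by $45^\circ$. If the latter also happens to be close to a weighted $L_p$-norm, the rotation need not be undone. Samples essentially never fall near a given plane in $\R^n$. For the planes that matter, however, the section can be read off a marginal with at most two further coordinates.

\begin{proposition}[Untwisting]\label{pro:untwist}
Let $G$ be twisted and $\beta\le N^{-C}$. Suppose that we know the moment matrix of $G$ up to an entrywise error $\beta$, and that we can sample the direction of $U_{G_0}$ for a gauge with $d(G_0,G)\le\beta$. With $(N/\beta)^C$ samples and operations one can find, with probability at least $1-1/N$, a set $\mathcal P'\subseteq\mathcal P$ such that composing $G$ with $\Q$ on the members of $\mathcal P'$ gives a function within $\omega(\beta)$ of a standardized nested function.
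\end{proposition}

The test and its analysis are given in Appendix \ref{app:untwist}.

\section{Estimation of the Tree and the Exponents}
\label{sec:tree}

In correct coordinates, the moments determine the rest. The combinatorial part of the next proof is the reconstruction of a symbolically labeled tree \citep[see][]{bocker}.

\begin{proposition}[Tree and Exponents]\label{pro:tree}
Given a symmetric matrix $\hat M$ within entrywise distance $\alpha$ of the moment matrix of a standardized nested $F$, one can compute in polynomial time a nested $\hat f$ whose standardized version satisfies $d(\hat F,F)=\omega(\alpha)$.
\end{proposition}
\begin{proof}
Sort the numbers $\hat M_{ij}$, $i<j$, and cut the list at all gaps larger than $2\alpha$. Regard the resulting classes as colors of the edges of the complete graph on the leaves. The color of $\{i,j\}$ depends only on $i\wedge j$, so each inner node has a color. Nodes of the same color have values of $\mu$ within $2n^2\alpha$. Contract all edges between inner nodes of the same color. By Lemma \ref{lem:contr}, the contracted tree carries a standardized $F'$ with $d(F,F')=\omega(\alpha)$.

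Adjacent inner nodes of this tree have different colors. Consider the complete graph on the leaves of an inner node $J$. Deleting the edges with the color of $J$ leaves the children of $J$ as the connected components, because each inner child is held together by its own color. Deleting any other color leaves the graph connected. The contracted tree is therefore found from the root downwards by trying all colors.

Let $\hat\mu_J=\hat M_{ij}$ for any $i,j$ with $i\wedge j=J$. By Lemma \ref{lem:reg}(d), $|\log\hat\mu_J-\log\mu'_J|\le\alpha'=\omega(\alpha)$ for all $J$. Put $\hat t_i=1/2$ at the leaves and proceed upwards. For an inner node $J$, choose any child $I$ and let $\hat t_J\in[0,t_0]$ minimize
\[
\big|H_{|I|}(t)-H_{|I|}(\hat t_I)-\log(\hat\mu_I/\hat\mu_J)\big| .
\]
Write $\delta_J=|H_{|J|}(\hat t_J)-H_{|J|}(t'_J)|$. Since $0\le H'_{|J|}\le H'_{|I|}$, equation \eqref{eq:edge} gives
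\[
\delta_J\le|H_{|I|}(\hat t_J)-H_{|I|}(t'_J)|\le \delta_I+2\alpha' .
\]
Here we used that projecting a number onto the interval $H_{|I|}([0,t_0])$ does not increase its distance from $H_{|I|}(t_J')$. The errors thus only add up, and $\delta_J\le2n\alpha'$. Proposition \ref{pro:mom} yields $\hat t_J-t'_J=\omega(\alpha)$, and Lemma \ref{lem:reg}(c) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\sigma=N^{-a}$ for a large constant $a$, and choose $\tau$ and $\eta$ as in Proposition \ref{pro:split}. Compute $W_0$ and $\hat T$ by Proposition \ref{pro:radial}, and a basis $B$ by Algorithm \ref{alg}. By Lemmas \ref{lem:twist} and \ref{lem:reg}(b), $F\circ B$ is within $\omega(\sigma)$ of a twisted function $G$.

For fresh samples, $B^\top W_0X$ has the direction of $U_{G_0}$ with $G_0=F\circ(\mathrm{Id}+E)^{-1}B$, which is also within $\omega(\sigma)$ of $G$. By Lemma \ref{lem:reg}(d), the entries of $\hat T$ in the basis $B$ give the moment matrix of $G$ up to $\omega(\sigma)$. So Proposition \ref{pro:untwist} applies with $\beta=N^C\sigma^c$. Applying $\Q$ to the pairs in $\mathcal P'$ yields a basis $B'$ for which $F\circ B'$ is within $\omega(\sigma)$ of a standardized nested function. The entries of $\hat T$ in the basis $B'$ give the moment matrix of that function up to $\omega(\sigma)$. Proposition \ref{pro:tree} now produces $\hat f$ with $d(\hat F,F\circ B')=\omega(\sigma)$.

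Return $\hat f$ and $\hat W=\diag(\hat s)B'^\top W_0$, where $\hat s$ is computed from \eqref{eq:dirichlet} below. For $x=W^{-1}\diag(s)z$ we obtain
\[
\hat f(\hat Wx)=\lambda\hat F\big(B'^\top(\mathrm{Id}+E)z\big)=\lambda e^{\omega(\sigma)}F(z)=\lambda e^{\omega(\sigma)}f(Wx).
\]
For large $a$ the error is at most $\eps$. All accuracy parameters are fixed powers of $1/N$, and the total failure probability is at most $4/N\le\eps$.
\end{proof}

\section{Identifiability}
\label{sec:ident}

The following changes of $(f,W,R)$ obviously preserve the distribution of $X$:
\begin{enumerate}
\item[(i)] multiplying $W$ and $R$ by the same positive number, relabeling the leaves together with the rows of $W$, or changing signs of rows;
\item[(ii)] inserting or deleting an inner node that has the same exponent as its parent;
\item[(iii)] applying an orthogonal map to the rows of $W$ that belong to sibling leaves under the exponent two;
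\item[(iv)] exchanging the exponents $1$ and $\infty$ at a cherry, and changing its two rows according to $|y_i|+|y_j|=\max(|y_i+y_j|,|y_i-y_j|)$.
\end{enumerate}

\begin{theorem}[Identifiability]\label{thm:ident}
Two models \eqref{eq:model} with exponents in $(0,\infty]$ and arbitrary radial distributions define the same distribution if and only if they are connected by the moves (i)--(iv).
\end{theorem}

For $p_I\ge1$ this is closely related to the structure theory of \citet{behrends}: $L^p$-projections commute for $p\ne2$, and a real Banach space other than the two-dimensional $L_1$ has non-trivial $L^p$-summands for at most one $p$. Our proof does not use convexity. It rests on Proposition \ref{pro:split} and the following planar fact, which is verified in Appendix \ref{app:plane}.

\begin{lemma}\label{lem:plane}
If $\|\Q\,\cdot\|_{1/s}$ is within $\delta\le1$ of a weighted $L_{1/t}$-norm in the distance $d$, then $|s+t-1|\le3\delta$, and $s$ is within $30\delta^{1/3}$ of $\{0,\frac12,1\}$.
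\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
The direction of $X$ has density proportional to $(f\circ W)^{-n}$. After move (i) we thus have $f\circ W=\tilde f\circ\tilde W$, so $F=\tilde F\circ O$ for a linear map $O$. It is orthogonal because $U_F$ and $U_{\tilde F}$ both have identity covariance.

Run Algorithm \ref{alg} on the exact moment tensor. With positive probability, its output is within $\sigma$ of a $\sigma$-admissible basis for each of the two models. For small $\sigma$, every $\sigma$-admissible basis is $0$-admissible, and these bases form a compact set. Letting $\sigma\to0$ gives a basis $B$ that is $0$-admissible for both models. In the proof of Lemma \ref{lem:twist} with $\sigma=0$, no exponent is changed. Hence, after moves (i)--(iii), both models represent $F\circ B$ as a twisted function. Cherries with exponent $1$, $2$ or $\infty$ can be removed from the twisted sets by moves (iii) and (iv).

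By Lemma \ref{lem:plane} with $\delta=0$, the remaining twisted cherries of either model are exactly the coordinate planes on which $F\circ B$ is not a weighted $L_p$-norm. So the two sets coincide, and the rows of $W$ and $\tilde W$ are proportional after relabeling. Since $f(e_i)=\tilde f(e_i)=1$, they agree up to sign and $f=\tilde f$ as functions. Finally, $f(e_i+e_j)=2^{t_{i\wedge j}}$ for $i\ne j$. Using these numbers as colors in the proof of Proposition \ref{pro:tree} determines the tree and its exponents up to move (ii).
\end{proof}

Away from the degenerate cases, the algorithm finds the parameters themselves. Spherical groups of leaves are still allowed.

\begin{corollary}[Exact Recovery of the Tree]\label{cor:tree}
Let $\gamma\in(0,\frac12]$ be known. Suppose that $t_I\ge\gamma$ for all nodes and $|t_I-t_{I^+}|\ge\gamma$ for all edges, except that the parent of a leaf may have exponent exactly two. With $(n/(\eps\gamma))^{C\log(2\Lambda)}$ samples and operations one obtains, with probability at least $1-\eps$ and up to relabeling the leaves, the true tree, estimates with $|\hat t_I-t_I|\le\eps$, and a matrix with $\|\lambda^{-1}\hat WW^{-1}-O\|\le\eps$. Here $O$ is a product of sign changes and moves (iii).
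\end{corollary}
\begin{proof}
Run the algorithm with $\eps\gamma$ in place of $\eps$, and let the test of Appendix \ref{app:untwist} use only values $t\ge\gamma$. By Proposition \ref{pro:mom}, every non-zero increment of $\mu$ has size at least $N^{-C}$. So none of the applications of Lemma \ref{lem:contr} changes an exponent. In particular, the restricted test still clears all candidates outside $\mathcal P$.

Pairs under the exponent two can be regarded as round sets. Every other pair has an inverse exponent $s\ge\gamma$ with $|s-\frac12|\ge\gamma$. If it were cleared, Lemma \ref{lem:plane} would give $s=1+\omega(\sigma)$ and $t=\omega(\sigma)$, which contradicts $t\ge\gamma$. Hence $\mathcal P'=\mathcal P$, and after relabeling $B'^\top=O+\omega(\sigma)$ with $O$ as stated. Adjacent inner nodes receive different colors in Proposition \ref{pro:tree}, so the tree is exact and $\hat t_I=t_I+\omega(\sigma)$. Since $O$ commutes with $\diag(s)$, the bound on $\hat W$ follows from Lemma \ref{lem:reg}(a) and (c).
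\end{proof}

\section{Blind Nested Radial Factorization}
\label{sec:nrf}

NRF takes a nested function, a demixing matrix and a radial distribution as its input. Theorem \ref{thm:main} supplies the first two and turns the third into the distribution of an observable scalar.

\begin{corollary}\label{cor:nrf}
Suppose that $\log R$ has a density of total variation $b$, and let $\hat f,\hat W$ satisfy the conclusion of Theorem \ref{thm:main}. Then $\hat WX$ is within total variation distance $(2n+b)\eps$ of the $L_p$-nested symmetric distribution with function $\hat f$ and radius distributed as $\hat R=\hat f(\hat WX)$.
\end{corollary}
\begin{proof}
Given the direction of $\hat WX$, the variable $\log\hat R$ is $\log(\lambda R)$ shifted by at most $\eps$. Any two of these conditional distributions are within $b\eps$. Making $\hat R$ independent of the direction therefore costs at most $b\eps$. The density of the direction is at least $e^{-2n\eps}$ times that of the direction of $U_{\hat f}$, so replacing it costs at most $2n\eps$.
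\end{proof}

By Lemma \ref{lem:reg}(c) we may take all exponents of $\hat f$ finite. NRF with $\hat f$, $\hat W$ and the distribution of $\hat R$ then maps $X$ to a vector within $(2n+b)\eps$ of one with independent components. What remains to be estimated is a single univariate distribution.

\section{Conclusion}

We have shown that the filters, the hierarchy and the exponents of an $L_p$-nested model are determined by the data up to four elementary moves, and that the model can be learned in polynomial time at any depth. The exponents of our polynomial bounds are large and have not been optimized, and we assumed that the data follow the model exactly. The degree of the polynomial grows like $\log\Lambda$, that is, doubly logarithmically in the ratio of two quantiles of the radius. Since the directions of the samples already identify $f\circ W$ up to scale, it is natural to ask whether this dependence can be removed. We leave this open.

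\appendix

\section{Regularity and Moments}
\label{app:mom}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
The function $f$ is monotone in each $|y_i|$, and $\|y\|_\infty\le f(y)\le n^{t_0}\|y\|_\infty$. Moreover, $f^{p_0}$ is subadditive, because it is a nested norm with exponents $p_I/p_0\ge1$ evaluated at $(|y_i|^{p_0})_i$.

(a) Let $V$ be uniform on $\{f\le1\}$, so that $|\langle a,U_f\rangle|\ge|\langle a,V\rangle|$. Choose $i$ with $|a_i|\ge n^{-1/2}$. Given the other coordinates, $V_i$ is uniform on an interval $[-\ell,\ell]$, and subadditivity gives $\ell^{p_0}\ge1-f(V)^{p_0}$. Since $f(V)^n$ is uniform on $[0,1]$, we get $\P(\ell\le\sqrt x)\le nt_0x^{p_0/2}$. Therefore
\[
\P(|\langle a,V\rangle|\le x)\le\sqrt{nx}+nt_0x^{p_0/2}.
\]
This implies $s_i\ge N^{-C}$, while $s_i\le1$ follows from $\|U_f\|_\infty\le1$.

(b) The two-sided bound follows from (a). The continuity estimate follows from it and from $|F(z+w)^{p_0}-F(z)^{p_0}|\le F(w)^{p_0}$.

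(c) If $\phi$ is homogeneous of degree $k$, polar coordinates give
\begin{equation}\label{eq:polar}
\E\phi(U_G)=\int_{S^{n-1}}\phi\,G^{-n-k}\Big/\int_{S^{n-1}}G^{-n}.
\end{equation}
Changing $G$ by $x$ in the distance $d$ thus changes this number by at most $(e^{(2n+k)x}-1)\E|\phi(U_G)|$. The derivative of $\log\|v\|_{1/t}$ in $t$ is the entropy of the probability vector proportional to $(|v_i|^{1/t})_i$, and hence lies in $[0,\log n]$. Changing one exponent at a time gives $d(f,f')\le xn\log n$. Now \eqref{eq:polar} shows $\log(s_i'/s_i)=\omega(x)$, and monotonicity gives $d(F,F')=\omega(x)$.

(d) The first claim follows from \eqref{eq:polar} and (b). If $G(z)=f'(a_1z_1,\dots,a_nz_n)$, it shows $(s_i'/a_i)^2=\E(U_G)_i^2=1+\omega(x)$. By monotonicity, $d(G,F')=\omega(x)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:mom}]
The product formula for the Gamma function gives
\begin{align*}
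H_m(t)&=-\sum_{k\ge0}\log\Big(1-\frac4{(k/t+m+2)^2}\Big),\\
H_m'(t)&=\sum_{k\ge1}\frac{8kt}{(k+mt)(k+(m+2)t)(k+(m+4)t)} .
\end{align*}
Both are non-negative and non-increasing in $m$. The term $k=1$ shows $H'_m(t)\ge ct/m^3$ on $[0,t_0]$. Integrating proves the claims about $H_m$.

By continuity we may assume that all $t_I>0$. We use the following representation from \citet[Corollary 2 and Section 5.2 of the arXiv version]{sinz}. The coordinates of $U=U_f$ have independent uniform signs, and $|U_i|$ is the product of variables $\xi_I$ over the non-root nodes $I\ni i$. For each inner node $J$, the vector $(\xi_I^{p_J})_{I^+=J}$ is Dirichlet distributed with parameters $|I|t_J$, and these vectors are independent. With $g(m,a,t)=\Gamma((m+a)t)/\Gamma(mt)$, the Dirichlet moments are
\begin{equation}\label{eq:dirichlet}
\E\prod_{I^+=J}\xi_I^{a_I}=\frac{\prod_{I^+=J}g(|I|,a_I,t_J)}{g(|J|,\sum_I a_I,t_J)} .
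\end{equation}
Consider $\E U_i^2U_j^2/(s_i^2s_j^2)$ for $i\ne j$ and let $J=i\wedge j$. The factors from nodes below $J$ cancel. The remaining ones show that the quotient equals $\mu_J$, where
\[
\log\mu_J=-H_{|J|}(t_J)+\sum_{I\supseteq J,\ I\text{ not the root}}\big[H_{|I|}(t_{I^+})-H_{|I^+|}(t_{I^+})\big].
\]
For $i=j$ the same computation yields only the sum. Since $H_1(1/2)=\log3$, this means $\E U_i^4/s_i^4=3\mu_i$. All other fourth moments vanish by sign symmetry. Subtracting the formulas for $I$ and $I^+$ gives \eqref{eq:edge}. Each bracket is non-negative and non-decreasing in $t_{I^+}$. Replacing $t_{I^+}$ by $t_0$ makes the sum telescope, so $|\log\mu_J|\le H_1(t_0)$.
\end{proof}

\section{Moments of the Directional Part}
\label{app:radial}

\begin{proof}[Proof of Proposition \ref{pro:radial}]
{\em Preconditioning.} Draw $X_k=R_kW^{-1}U_k$ for $k=0,\dots,n$, and write $X_0=\sum_{k\ge1}b_kX_k$. Let $P$ be the matrix with columns $b_kX_k$. If $U_0=\sum_{k\ge1}b'_kU_k$, then
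\[
P=R_0W^{-1}(U_1,\dots,U_n)\diag(b').
\]
By Lemma \ref{lem:reg}(a), with probability at least $1-1/N$ each $U_k$ has distance at least $N^{-C}$ from the span of any $n-1$ of the others. Also $|U_k|\le\sqrt n$. On this event, $(U_1,\dots,U_n)$ and its inverse have norm at most $N^C$. Each $|b_k'|$ is a quotient of two such distances and lies in $[N^{-C},N^C]$. Condition on these samples. A new sample then satisfies
\[
X'=P^{-1}X=(R/R_0)\,AU_F,\qquad\|A\|,\|A^{-1}\|\le N^C .
\]
Hence $y=\log|AU_F|$ lies in $[-L,L]$ for a known $L=C\log N\ge1$.

{\em A linear program.} Let $\theta=X'/|X'|$, let $\phi$ be a monomial, and put $m_\phi(z)=\E\,\phi(\theta)e^{zy}$. For real $s$,
\[
a_\phi(s):=\E\,\phi(\theta)|X'|^{\mathrm is}=\chi(s)\,m_\phi(\mathrm is),\qquad\chi(s)=\E(R/R_0)^{\mathrm is}.
\]
By \eqref{eq:spread}, $|\chi(s)|\ge\frac34\cos1-\frac14>\frac17$ for $|s|\le1/\Lambda$. Given $\eta'\in(0,1)$, set
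\[
q=\lceil100L+\log_2(1/\eta')\rceil,\qquad\xi=(18\Lambda)^{-q}.
\]
By Hoeffding's inequality, $(N/\xi)^C$ samples give empirical means $\hat a_\phi(s)$ with error at most $\xi$, for all $\phi$ of degree $0$, $2$ or $4$ and all $s$ in a grid of mesh $\xi$ on $[-1/\Lambda,1/\Lambda]$, with probability at least $1-1/N$.

Fix $\phi$ of degree $k\in\{2,4\}$. Let $x$ run through a grid of mesh $\xi$ on $[-L,L]$. Find real numbers with $|v_x|\le w_x$ and $\sum w_x=1$ such that, for $\tilde m_1(z)=\sum w_xe^{zx}$ and $\tilde m_\phi(z)=\sum v_xe^{zx}$, the real and imaginary parts of
\[
\tilde m_\phi(\mathrm is)\hat a_1(s)-\tilde m_1(\mathrm is)\hat a_\phi(s)
\]
are at most $4\xi$ in absolute value at all grid points $s$. This is a linear program. It is feasible: round $y$ to the grid, and let $w_x$ and $v_x$ be the integrals of $1$ and $\phi(\theta)$ over the event that the result is $x$.

{\em Extrapolation.} For any solution put $\Delta=\tilde m_\phi m_1-\tilde m_1m_\phi$. At the grid points, $|\chi(s)\Delta(\mathrm is)|\le8\xi$. The function $\Delta$ is the Laplace transform of a signed measure on $[-2L,2L]$ of total variation at most two. It is therefore $4L$-Lipschitz on the imaginary axis, and $|\Delta(\mathrm is)|\le60L\xi$ for all $|s|\le1/\Lambda$. Its Taylor polynomial $\Delta_q$ of degree $q-1$ satisfies
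\[
|\Delta(z)-\Delta_q(z)|\le4(2eL|z|/q)^q\quad\text{for }|z|\le4 .
\]
By Bernstein's growth inequality, a polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ is bounded by $(2|w|+1)^q$ at $w\in\mathbb C$. Applying this on the segment $\mathrm i[-1/\Lambda,1/\Lambda]$ gives
\[
|\Delta(k)|\le(9\Lambda)^q\Big(60L\xi+4\Big(\frac{2eL}{\Lambda q}\Big)^q\Big)+4\Big(\frac{8eL}q\Big)^q\le68L\,2^{-q}.
\]
Since $m_1(k),\tilde m_1(k)\ge e^{-4L}$, we conclude
\[
\Big|\frac{\tilde m_\phi(k)}{\tilde m_1(k)}-\frac{m_\phi(k)}{m_1(k)}\Big|\le68Le^{8L}2^{-q}\le\eta' .
\]

{\em Whitening.} We have $m_\phi(k)=\E\phi(AU_F)$. So we have estimates $\hat\Sigma$ and $\hat T'$, with entrywise error $\eta'$, of
\[
\Sigma=AA^\top/m_1(2)\quad\text{and}\quad T'=\E(AU_F)^{\otimes4}/m_1(4).
\]
The matrix $O=\Sigma^{-1/2}A/\sqrt{m_1(2)}$ is orthogonal. Applying $\Sigma^{-1/2}$ to each index of $T'$ gives $\rho\,\E(OU_F)^{\otimes4}$ with $\rho=m_1(2)^2/m_1(4)\in[N^{-C},1]$. Let $W_0=\hat\Sigma^{-1/2}P^{-1}$, and obtain $\hat T$ by applying $\hat\Sigma^{-1/2}$ to each index of $\hat T'$. The eigenvalues of $\Sigma$ lie in $[N^{-C},1]$, so the errors are $\lesssim\eta'$. Choose $\eta'=\eta N^{-C}$. Then $1/\xi\le(N/\eta)^{C\log(2\Lambda)}$, which proves the claim.
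\end{proof}

\section{Analysis of the Recursion}
\label{app:split}

We first study one call of Algorithm \ref{alg} on a coordinate space $\R^S$, with an input within $2\eta$ of $T[M_S]$. The principal submatrix $M_S$ is nested on the induced tree. Let $\kappa$ be the value chosen in step 2, and put
\[
A=M_S-\kappa\mathbf 1,\qquad K=T[A].
\]
Write $\mathcal L,\Pi,D$ for the objects belonging to $K$. Indices range over $S$. Call $\{i,j\}$ with $i\ne j$ {\em heavy} if $|A_{ij}|\ge100n\tau$. The distance between two subspaces is the operator norm of the difference of their projections.

Let $E_{ij}=e_ie_j^\top+e_je_i^\top$. The slices of $K$ are $K_{ij}=A_{ij}E_{ij}$ for $i\ne j$ and $K_{kk}=\diag(A_{\cdot k})+2A_{kk}e_ke_k^\top$. The operator $\mathcal L$ commutes with conjugation by diagonal sign matrices. Hence it preserves the diagonal matrices, which we identify with vectors, and each $E_{ij}$ with $i\ne j$ is an eigenvector. Computing the commutators gives
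\begin{equation}\label{eq:energy}
\langle Z,\mathcal LZ\rangle=4\sum_{i<j}A_{ij}^2(Z_{ii}-Z_{jj})^2+2\sum_{i<j}\lambda_{ij}Z_{ij}^2
\end{equation}
with the eigenvalues
\begin{equation}\label{eq:lambda}
\lambda_{ij}=\sum_{k\ne i,j}\big[2A_{ik}^2+2A_{jk}^2+(A_{ik}-A_{jk})^2\big]+(3A_{ii}-A_{ij})^2+(3A_{jj}-A_{ij})^2 .
\end{equation}
Let $\Pi^0$ be the restriction of $\Pi$ to the diagonal matrices and $\pi_{ij}=(1+\lambda_{ij}/\tau^2)^{-1}$. Then $D$ is diagonal, and
\begin{equation}\label{eq:D}
D_{ii}=\Pi^0_{ii}+\frac12\sum_{j\ne i}\pi_{ij}.
\end{equation}

\begin{lemma}\label{lem:D}
\leavevmode
\begin{enumerate}
\item[(a)] If $\{i,j\}$ is heavy, then $|D_{ii}-D_{jj}|\le1/(50n)$.
\item[(b)] If $\{i,j\}$ is heavy and $D_{ii}\ge0.69$, then $\lambda_{ij}\le2\tau^2$.
\item[(c)] If $\lambda_{ij}\le\tau^2/20$ for some $i\ne j$, then $\lambda_{\max}(D)>0.95$.
\end{enumerate}
\end{lemma}
\begin{proof}
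For $b=\Pi^0w$, the spectral theorem gives $\langle b,\mathcal Lb\rangle\le\tau^2|w|^2/4$. If $\{i,j\}$ is heavy, \eqref{eq:energy} therefore implies
\begin{equation}\label{eq:flat}
|b_i-b_j|\le|w|/(400n).
\end{equation}
For $k\ne i,j$, equation \eqref{eq:lambda} gives $\lambda_{ik},\lambda_{jk}\ge2A_{ij}^2$, so $\pi_{ik},\pi_{jk}\le10^{-4}n^{-2}$.

(a) With $w=e_i+e_j$ we have $b_i-b_j=\Pi^0_{ii}-\Pi^0_{jj}$. The term $\pi_{ij}$ is common to $D_{ii}$ and $D_{jj}$. The claim follows from \eqref{eq:D} and \eqref{eq:flat}.

(b) Take $w=e_i$, so that $b_i=\Pi^0_{ii}$. Since $(\Pi^0)^2\preceq\Pi^0$, we have $b_i^2+b_j^2\le b_i$. Together with \eqref{eq:flat} this gives $b_i\le0.51$. Now \eqref{eq:D} forces $\pi_{ij}\ge1/3$.

(c) The unit vector $w=(e_i+e_j)/\sqrt2$ satisfies $\langle w,\mathcal Lw\rangle=2\sum_{k\ne i,j}(A_{ik}^2+A_{jk}^2)\le\lambda_{ij}$. By Jensen's inequality, $\langle w,\Pi^0w\rangle\ge20/21$. As $\Pi^0$ is positive definite, $\Pi^0_{ii}+\Pi^0_{jj}\ge20/21$. Also $\pi_{ij}\ge20/21$, so $D_{ii}+D_{jj}\ge40/21$.
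\end{proof}

\begin{lemma}[One Step]\label{lem:step}
If step 5 is executed, the two subspaces are within $N^C\eta/\tau^2$ of complementary non-zero coordinate subspaces, and no heavy pair is separated. If step 4 is executed, the heavy pairs are disjoint and
\begin{equation}\label{eq:odeco}
\Big\|K-\sum_ia_iu_i^{\otimes4}\Big\|\lesssim\tau .
\end{equation}
Here $u_i,u_j=(e_i\pm e_j)/\sqrt2$ and $a_i=a_j=2A_{ij}$ for a heavy pair, while $u_i=e_i$ and $a_i=3A_{ii}$ for all other indices.
\end{lemma}
\begin{proof}
We have $|\kappa|\lesssim1$ and $\|\hat K-K\|\le2\eta$. The resolvent identity gives $\|\hat D-D\|\lesssim\eta/\tau^2$, which is below $1/(100n)$ by the choice of $\eta$.

Suppose that $\hat D$ is cut. Its largest gap is at least $1/(5n)$. The diagonal entries of $D$ thus fall into two corresponding groups that are more than $1/(10n)$ apart. By Lemma \ref{lem:D}(a), no heavy pair is separated. The bound on the subspaces follows from the theorem of \citet{dk}, by which a spectral projection moves by at most a constant times the perturbation divided by the gap.

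Suppose that $Z$ is cut. Let $J$ be the smallest node containing $S$, and let $i,j\in S$ satisfy $i\wedge j=J$. Then $E_{ij}$ is an eigenvector of $Z\mapsto T[M_S](Z)$ with eigenvalue $2\mu_J$. So some value within $\eta$ of $\mu_J$ is tried in step 2. The projection onto the coordinates of $S$ in one child of $J$ commutes with all slices of $T[M_S-\mu_J\mathbf 1]$, and so does its normalized traceless part. The square root of the objective is Lipschitz in the tensor. Hence the minimizer satisfies $\langle Z,\mathcal LZ\rangle\lesssim\eta^2$. Since $\lambda_{\max}(\hat D)<0.9$, Lemma \ref{lem:D}(c) shows that all $\lambda_{ij}>\tau^2/20$. By \eqref{eq:energy}, the off-diagonal part of $Z$ has norm $\lesssim\eta/\tau$, and $|Z_{ii}-Z_{jj}|\lesssim\eta/\tau$ for heavy pairs. A traceless matrix of norm one has a spectral gap of at least $n^{-3/2}$. We conclude as before.

Suppose that step 4 is executed. Then all $D_{ii}\ge0.69$, so $\lambda_{ij}\le2\tau^2$ for each heavy pair. By \eqref{eq:lambda}, no other heavy pair meets it, and $3A_{ii}$ and $3A_{jj}$ are within $2\tau$ of $A_{ij}$. All off-diagonal entries that are not heavy are $\lesssim\tau$. The identity $x^4+6x^2y^2+y^4=2(u^4+v^4)$ for $(u,v)=\Q(x,y)$ now gives \eqref{eq:odeco}.
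\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:split}]
{\em Propagation of the error.} Let $\delta=N^C\eta/\tau^2$ be the bound in Lemma \ref{lem:step}, and let $T=T[M]$. For large $C_2$ we have $n\delta<1$ and $15(n\delta)^2\|T\|\le\eta$. We claim that a subspace at depth $k\le n$ of the recursion is within $k\delta$ of a coordinate subspace.

Let $V$ have distance $\theta\le k\delta$ from $\R^S$. Matching principal vectors gives an isometry $\Phi=\Phi_0+\Phi_1$ from $\R^S$ onto $V$. Here $\Phi_0$ is a symmetric map of $\R^S$ with eigenvalues in $[\sqrt{1-\theta^2},1]$, and $\Phi_1$ maps into the orthogonal complement of $\R^S$ and has operator norm at most $\theta$. Expand $T(\Phi\cdot,\Phi\cdot,\Phi\cdot,\Phi\cdot)$ into sixteen terms. The four terms with exactly one $\Phi_1$ vanish by sign symmetry. The term without $\Phi_1$ is within $4\theta^2\|T\|$ of $T[M_S]$, and each of the other eleven has norm at most $\theta^2\|T\|$. After identifying $V$ with $\R^S$ through $\Phi$, the input is therefore within $\eta+15\theta^2\|T\|\le2\eta$ of $T[M_S]$, and Lemma \ref{lem:step} applies. The map $\Phi$ turns every vector by an angle of at most $\arcsin\theta$, so it moves every subspace by at most $\theta$. The two new subspaces are thus within $\theta+\delta$ of coordinate subspaces, which proves the claim.

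{\em Terminal blocks.} The sets $S$ at which the recursion stops form a partition. Let $i,j\in S$ and $k\notin S$. At the cut that separated $k$ from $S$, neither $\{i,k\}$ nor $\{j,k\}$ was heavy. Hence
\begin{equation}\label{eq:outside}
|M_{ik}-M_{jk}|\le200n\tau .
\end{equation}
Consider a block that ends in step 4. The numbers $g_i=u_i^\top\Xi u_i$ are independent standard Gaussians. Except with total probability at most $2n^2/N^4$ over all blocks, we have $\|\Xi\|\le N^2$, and $|a_ig_i-a_jg_j|\ge\sqrt\tau/N^4$ whenever $|a_i|\ge\sqrt\tau$ and $j\ne i$. By \eqref{eq:odeco}, $\hat K(\Xi)$ is within $N^C\tau$ of $\sum_ia_ig_iu_iu_i^\top$. So each $u_i$ with $|a_i|\ge\sqrt\tau$ is, up to sign, within $N^C\sqrt\tau$ of a returned vector. By orthogonality, the other returned vectors are within $N^C\sqrt\tau$ of an orthonormal basis of the span of the remaining $u_i$.

This span is a coordinate space $\R^{S_0}$, because $a_i=a_j$ on heavy pairs. For $i\in S_0$ and all $k\in S$ we have $|A_{ik}|\lesssim\sqrt\tau$. Together with \eqref{eq:outside}, this makes $S_0$ a round set with tolerance $N^C\sqrt\tau$. The heavy pairs outside $S_0$ satisfy the condition for pairs, by \eqref{eq:outside} and because heavy pairs are disjoint. All other indices are singletons. Finally, $\Phi$ moves unit vectors by at most $2n\delta$. For large $C_1$, all errors and tolerances are at most $\sigma$.
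\end{proof}

\section{Untwisting}
\label{app:untwist}

\begin{proof}[Proof of Proposition \ref{pro:untwist}]
{\em The test.} Let $\hat M$ be the given matrix. Call $\{k,l\}$ a {\em candidate} if $|\hat M_{km}-\hat M_{lm}|\le2\beta$ for all $m\ne k,l$. Every member of $\mathcal P$ is a candidate. Draw $\lceil\beta^{-7}\rceil$ samples $Y$. For each candidate and each $S\supseteq\{k,l\}$ with $|S|\le4$, consider the event
\[
\Omega=\big\{|Y_{S\setminus\{k,l\}}|\le\beta\,|(Y_k,Y_l)|\big\}.
\]
Discard $S$ if fewer than $\beta^{-4}$ samples fall into $\Omega$. Otherwise form the empirical distribution function of the angle $\varphi$ of $(Y_k,Y_l)$ over these samples. By the Dvoretzky--Kiefer--Wolfowitz inequality, all these functions are uniformly within $\beta$ of the true conditional ones, with probability at least $1-1/(2N)$.

The candidate is {\em cleared} if, for some retained $S$, the empirical function is uniformly within $\zeta$ of the distribution function of a density proportional to
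\begin{equation}\label{eq:ref}
\|(a\cos\varphi,\sin\varphi)\|_{1/t}^{-|S|}.
\end{equation}
Here $(\log a,t)$ runs through a grid of mesh $\beta$ on $[-C\log N,C\log N]\times[0,t_0]$, and $\zeta=N^C\beta^c$ is fixed below. The set $\mathcal P'$ consists of the candidates that are not cleared.

{\em The conditional distribution.} For a gauge $G$, the direction of $(U_G)_S$ has a density on the unit sphere of $\R^S$ proportional to
\[
h_S(y)=\int_{\R^{S^c}}G(y,z)^{-n}\,dz .
\]
To see this, use the density proportional to $e^{-G}$, which has the same direction, and integrate out the radius of $y$. The function $h_S$ is homogeneous of degree $-|S|$. Changing $G$ by $x$ in the distance $d$ changes $\log h_S$ by at most $nx$. Hence we may replace $G_0$ by any twisted function within $\omega(\beta)$ of it, at the price of a factor $e^{\omega(\beta)}$ in all probabilities and densities.

Given $\Omega$, the density of $\varphi$ is proportional to $\int_{|w|\le\beta}h_S(\cos\varphi,\sin\varphi,w)\,dw$. Applying Lemma \ref{lem:reg}(b) under the integral that defines $h_S$, we find that it is within a factor $e^{\omega(\beta)}$ of the density proportional to
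\begin{equation}\label{eq:section}
h_S(\cos\varphi,\sin\varphi,0).
\end{equation}

{\em Candidates outside $\mathcal P$ are cleared.} Let $\bar k$ be the member of $\mathcal P$ containing $k$ if there is one, and the leaf $k$ otherwise. Define $\bar l$ likewise. These two nodes are disjoint. Put $S=\bar k\cup\bar l$. For a node $J$ with $\bar k\subsetneq J\subsetneq k\wedge l$, choose $m$ with $k\wedge m=J$. The candidate condition gives $|\mu_J-\mu_{k\wedge l}|\le4\beta$, and neither value is affected by twisting. The same holds on the side of $l$. By Lemma \ref{lem:contr}, we can equalize the exponents of all these nodes while changing $G$ by $\omega(\beta)$. After merging them, $\bar k$ and $\bar l$ are siblings.

The modified function depends on $y\in\R^S$ only through its own restriction $G_S(y)$ to $\R^S$. By homogeneity, $h_S$ is proportional to $G_S^{-|S|}$. This varies by a factor of at most $N^C$ on the sphere, so $\P(\Omega)\ge N^{-C}\beta^2\ge2\beta^3$. By Hoeffding's inequality, all such $S$ are retained with probability at least $1-1/(2N)$. On the plane of $k$ and $l$, the values of $\bar k$ and $\bar l$ are multiples of $|y_k|$ and $|y_l|$. Hence \eqref{eq:section} has the form \eqref{eq:ref} with $|\log a|\le C\log N$. Rounding to the grid and sampling add errors $\omega(\beta)$. We choose $\zeta\ge\beta$ to exceed the total error. Then the candidate is cleared, and so $\mathcal P'\subseteq\mathcal P$.

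{\em Cleared members of $\mathcal P$ do no harm.} Let $\{k,l\}\in\mathcal P$. Then $G$ depends on $(y_k,y_l)$ only through the value $\nu(y_k,y_l)$ of this cherry. For every $S$, homogeneity shows that \eqref{eq:section} is proportional to $\nu(\cos\varphi,\sin\varphi)^{-|S|}$. If the pair is cleared, this density and one of the densities \eqref{eq:ref} have integrals within some $\zeta'=\omega(\beta)$ of each other over every arc. Both lie between $N^{-C}$ and $N^C$ and vary by $\omega(x)$ on arcs of length $x$. Their pointwise difference is thus at most $\zeta'/x+\omega(x)$, which is $\omega(\beta)$ for $x=\sqrt{\zeta'}$. Therefore $\nu$ is within $\omega(\beta)$ of a weighted $L_{1/t}$-norm.

Replace each such $\nu$ by that norm. By monotonicity, this changes $G$ by $\omega(\beta)$. Composing with $\Q$ on the members of $\mathcal P'$ undoes all remaining twists, because $\Q^2=\mathrm{Id}$. The result is a weighted nested function, and Lemma \ref{lem:reg}(d) allows us to replace it by its standardized version.
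\end{proof}

\section{Rotated Norms in the Plane}
\label{app:plane}

\begin{proof}[Proof of Lemma \ref{lem:plane}]
Evaluation on the axes shows that both weights are within a factor $e^{\pm\delta}$ of $2^{s-1/2}$. Thus
\[
\big|\log\|(y+z,y-z)\|_{1/s}-s\log2-\log\|(y,z)\|_{1/t}\big|\le2\delta .
\]
At $y=z=1$ this gives $|1-s-t|\log2\le2\delta$. That proves the first claim, and also the second if $s\ge1$. Otherwise replace $t$ by $1-s$, which raises the bound to at most $4\delta$. The substitution $(y,z)\mapsto(y+z,y-z)$ then exchanges $s$ and $1-s$. We may therefore assume $0<s<\frac12$. Put $\gamma=\min(s,\frac12-s)$.

Let $p=1/(1-s)$ and $u=2-p$. Then $u\ge2\gamma$, $1-u\ge\gamma$ and $1/s-1=1/(1-u)$. Take $(y,z)=(1,x)$ with $x=\gamma/60$. The two-point inequality of \citet{bonami} states that $\big(\frac12(1+x)^q+\frac12(1-x)^q\big)^{1/q}\le(1+(q-1)x^2)^{1/2}$ for $q\ge2$. With $q=1/s$ it gives
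\[
\log\|(1+x,1-x)\|_{1/s}-s\log2\le\frac{x^2}{2(1-u)} .
\]
On the other hand, $\log\|(1,x)\|_p\ge\frac12x^{2-u}(1-x)$. From $x\le(1-u)e^{-4}$ and $(1-u)^{1-u}\ge e^{-u}$ we get $x^{-u}\ge e^{3u}/(1-u)$. Consequently,
\[
4\delta\ge\frac{x^2}{2(1-u)}\big(e^{3u}(1-x)-1\big)\ge\gamma x^2=\frac{\gamma^3}{3600},
\]
and $\gamma\le30\delta^{1/3}$.
\end{proof}

\end{document}
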